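\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{The Possible Orderings of Independent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cover and Van Campenhout proved in 1977 that the Bayes errors of the subsets of $n$ measurements can fall in any order that respects inclusion. Their construction uses correlated measurements, whereas the small examples that motivated it are conditionally independent given the class. We determine whether their theorem survives conditional independence. The answer depends on the prior. If the two classes are not equally likely, every ordering occurs. If they are equally likely, some orderings are impossible for every $n\ge 10$.

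Even with equal priors, the errors of the subsets of each given size can stand in arbitrary ratios. Hence approximating the smallest error of $k$ measurements within any fixed factor requires essentially exhaustive search. This holds unconditionally for error queries, and under the strong exponential time hypothesis for explicit inputs. We also extend Cover's example on repeated measurements to all sample sizes at once: for every set $S$ of positive integers, there are two measurements such that $k$ repetitions of the first beat $k$ repetitions of the second exactly when $k\in S$. The impossibility theorem and the theorem on repetitions come from the Fourier treatment of total variation that Chen, Esfandiari, Fu, Mirrokni and Yu used for feature cross search.
\end{abstract}

\section{Introduction}

Measurement selection is one of the oldest problems in pattern recognition. There are $n$ measurements of an object, we can afford $k$ of them, and we want to classify the object with the smallest probability of error. Most selection procedures infer the quality of one subset from the quality of others. Such an inference is justified only if the errors of different subsets constrain one another.

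A small example shows that the obvious constraints fail. Take two equally likely classes. Measurement $E$ reports the class correctly with probability $0.8$. Measurement $F$ reveals the class with probability $0.5$ and otherwise returns a blank. Used once, $E$ is better: the errors are $0.2$ and $0.25$. Used twice independently, $F$ is better: the errors are $0.2$ and $0.125$. Anomalies of this kind were found by Elashoff, Elashoff and Goldman~\cite{EEG}, Toussaint~\cite{Tou} and Cover~\cite{Cov}. Their examples have two or three measurements that are independent given the class.

Cover and Van Campenhout~\cite{CVC} then proved, for every $n$, that any ordering of the $2^n$ subsets that respects inclusion is the ordering of the Bayes errors in some problem. This is the standard argument that exhaustive search cannot be avoided; see~\cite[Chapter 32]{DGL}. However, the proof gives up independence. It uses Gaussian classes with a common covariance matrix, and when that matrix is diagonal the subsets are simply ranked by an additive score. This leaves a question in the setting where the anomalies were discovered: \emph{can conditionally independent measurements produce every ordering?} We know of no earlier answer.

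Independence does impose structure on other criteria. It makes the mutual information with the class submodular~\cite{KG05}. Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{CEFMY} proved the same for the maximum area under the ROC curve. They expressed that area through the total variation of the commutator $P\times Q-Q\times P$, changed variables to log-likelihood ratios, and applied Bochner's theorem to the resulting kernel.

We use their method to show that the answer is no for equal priors, the setting of Cover's example. We also show that the answer is yes for every other prior. The constraints that hold for equal priors turn out to say nothing about subsets of one size, or about which measurement is best to repeat a given number of times.

Section~\ref{sec:results} states the results, and Section~\ref{sec:prelim} collects the preliminaries. Section~\ref{sec:hard} proves the computational lower bounds. Section~\ref{sec:fourier} writes the Bayes error as a Fourier integral. Section~\ref{sec:subsets} treats orderings of subsets, and Section~\ref{sec:repeat} treats repetitions. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and the remaining questions.

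\subsection{Problem Statement and Our Contributions}\label{sec:results}

The class $C\in\{0,1\}$ has prior $\Pr[C=1]=p\in(0,1)$. A \emph{measurement} is a pair $(P,Q)$ of probability distributions on a finite or countable alphabet. They are its laws given $C=1$ and $C=0$, respectively. A \emph{model} consists of measurements $(P_a,Q_a)$, $a\in[n]=\{1,\dots,n\}$, that satisfy the following assumption.

\begin{assumption}[Conditional independence]
For every $A\subseteq[n]$, the joint laws of the measurements in $A$ given the two classes are $P_A=\prod_{a\in A}P_a$ and $Q_A=\prod_{a\in A}Q_a$.
\end{assumption}

The Bayes error of $A$ is
\[
L_p(A)=\sum_x\min\{pP_A(x),(1-p)Q_A(x)\}.
\]
We write $L=L_{1/2}$, so that $2L(A)=1-d_{TV}(P_A,Q_A)$.

\begin{definition}[Monotone and realizable orderings]
A \emph{monotone ordering} is a list $A_0=\emptyset,A_1,\dots,A_{2^n-1}$ of all subsets of $[n]$ in which every set comes after its proper subsets. It is \emph{realizable at prior $p$} if some model has $L_p(A_0)>L_p(A_1)>\dots>L_p(A_{2^n-1})$.
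\end{definition}

Our main result answers the question of the introduction.

\begin{theorem}\label{thm:main}
If $p\ne1/2$, then for every $n$ every monotone ordering is realizable at prior $p$, with alphabets of size $2^{n-1}+1$. If $p=1/2$ and $n\ge10$, then some monotone ordering is not realizable.
\end{theorem}

The negative part follows from a sharp comparison between good and bad measurements. For even $m\ge 2$, let
\[
\gamma_m=m\binom{m}{m/2}2^{-m}\sim\sqrt{2m/\pi}.
\]

\begin{theorem}\label{thm:obstruction}
Let $m\ge2$ be even and let $s\ge1$. The implication
\[
\max_{a\in A}L(\{a\})\le\min_{b\in B}L(\{b\})\quad\Longrightarrow\quad L(A)\le L(B)
\]
holds for all models and all disjoint $A,B$ with $|A|=m$ and $|B|=s$ if and only if $s\le\gamma_m$.
\end{theorem}

Since $\gamma_8=35/16$, the eight individually best measurements are together at least as good as any two of the others. This constraint compares sets of different sizes. The next theorem shows that there is no constraint on the error ratios of sets of the same size, or more generally of the same cost.

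\begin{theorem}\label{thm:ratios}
Fix $R>1$ and positive integer costs $c_1,\dots,c_n$, and put $c(A)=\sum_{a\in A}c_a$. There are positive numbers $\lambda_0=1/2,\lambda_1,\dots,\lambda_{c([n])}$, with $R\lambda_{j+1}<\lambda_j$, that have the following property. For every choice of $y_A\in[1,R]$, some model with alphabets of size $2^{n-1}+2$ satisfies
\[
L(A)=\lambda_{c(A)}\,y_A\qquad\text{for all nonempty }A\subseteq[n].
\]
In particular, every ordering along which $c(A)$ is nondecreasing is realizable at prior $1/2$.
\end{theorem}

The alphabet sizes in Theorems~\ref{thm:main} and~\ref{thm:ratios} are optimal up to a factor polynomial in $n$ (Appendix~\ref{app:alphabet}).

Call a $k$-set \emph{$R$-approximate} if its error $L$ is at most $R$ times the smallest error of a $k$-set.

\begin{corollary}\label{cor:query}
Let $R\ge1$. Suppose that a randomized algorithm accesses the model through at most $q$ queries for exact values $L(A)$, on sets of any size. Then on some model it returns an $R$-approximate $k$-set with probability at most $(q+1)/\binom nk$.
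\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ratios} with unit costs and ratio $2R$. Put $y_{A^*}=1$ for a uniformly random $k$-set $A^*$, and $y_A=2R$ for all other sets. Only $A^*$ is $R$-approximate, and the answers do not depend on $A^*$ until it is queried.
\end{proof}

Access to the probability tables does not remove the difficulty.

\begin{theorem}\label{thm:hard}
Suppose that each measurement is given by a table of rational probabilities of at most $b$ bits in total.
\begin{enumerate}
\item For every constant $\alpha\ge1$, finding a $2^{n^\alpha}$-approximate $k$-set is NP-hard.
\item Assume the strong exponential time hypothesis (SETH). For fixed $k\ge2$, $R\ge1$ and $\eta>0$, no algorithm finds an $R$-approximate $k$-set in time $n^{k-\eta}\poly(b)$.
\end{enumerate}
\end{theorem}

For fixed $k$, exhaustive search takes time $n^k\poly(b)$, so the exponent in the second part is tight.

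Our last result concerns repetitions. Write $L(E^k)$ for the error, at equal priors, of $k$ independent repetitions of a measurement $E$. Cover~\cite{Cov} showed that the ranking of two measurements can change between $k=1$ and $k=2$.

\begin{theorem}\label{thm:repeat}
For each $k\ge1$, prescribe a ranking of $[n]$, with ties allowed. There are measurements $E_1,\dots,E_n$ on the nonnegative integers such that, simultaneously for all $k\ge1$, the errors $L(E_1^k),\dots,L(E_n^k)$ follow the $k$-th ranking.
\end{theorem}

For example, one measurement can beat another exactly when the sample size is prime.

We now describe the proofs. In the variables of~\cite{CEFMY}, the error is a weighted sum of the kernel $e^{-|l|}$, where $l$ is half the log-likelihood ratio. This kernel is positive definite, so $2L(A)$ is an integral of $\prod_{a\in A}\phi_a$ against a probability measure, with one complex function $\phi_a$ for each measurement.

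For Theorem~\ref{thm:obstruction}, positivity of the measure allows H\"older's inequality, which replaces each $\phi_a$ by a power of $|\phi_a|^2$. This is the function of the commutator of $P_a$ and $Q_a$. The symmetry of the commutator then reduces the problem to a majority vote.

For Theorem~\ref{thm:repeat}, we choose a family of measurements for which the integral becomes evaluation of analytic functions at two points. The map from a measurement to its whole sequence of errors can then be inverted explicitly.

The finite constructions do not need the Fourier integral. They make the error depend, to leading order, on outcomes at or just past the decision threshold, and they encode each subset by one such outcome.

\section{Preliminaries}\label{sec:prelim}

\subsection{Garbling and Symmetry}

To \emph{garble} a measurement is to apply to it a random map that does not depend on the class. Garbling cannot lower the Bayes error, since a classifier could apply the map itself.

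Following~\cite{CEFMY}, we call $P$ and $Q$ \emph{involution equivalent} if $Q=P\circ\iota$ for an involution $\iota$ of the alphabet. In this case we call the measurement $(P,Q)$ \emph{symmetric}. For any $(P,Q)$, the \emph{commutator measurement} $(P\times Q,Q\times P)$ is symmetric under the exchange of coordinates.

\subsection{Encoding Subsets by Sums}

For nonempty $B\subseteq[n]$, the \emph{block} of $B$ is the set of pairs $\{(a,B):a\in B\}$.

\begin{lemma}\label{lem:blocks}
There are numbers $x_{a,B}\in(-1/n,1/n)$, for $a\in B\subseteq[n]$, that sum to zero over each block and have the following property. If their sum over a set $J$ of pairs is rational, then $J$ is a union of blocks.
\end{lemma}

\begin{proof}
Choose the $x_{a,B}$ with $a\ne\max B$ in $(0,n^{-2})$, so that they and $1$ are linearly independent over $\mathbb Q$. Define $x_{\max B,B}$ to make the block sum zero. In the sum over $J$, the free number $x_{a,B}$ has coefficient $\mathbf 1_J(a,B)-\mathbf 1_J(\max B,B)$. If the sum is rational, all these coefficients vanish.
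\end{proof}

\section{Hardness Result}\label{sec:hard}

We reduce from the following problem. Given $S_1,\dots,S_n\subseteq[m]$ and $2\le k\le n$, decide whether some $k$ of the sets have empty intersection. This is Set Cover for the complements, so it is NP-hard.

Under SETH it has no $n^{k-\eta}\poly(m)$-time algorithm for any fixed $k\ge2$ and $\eta>0$. We recall the standard reduction (see~\cite{PW}). Split the $v$ variables of a CNF formula into $k$ groups of nearly equal size. For each assignment to one group, form the set that contains the clauses it does not satisfy and the names of the other $k-1$ groups. There are $O(2^{v/k})$ sets, and some $k$ of them have empty intersection exactly when the formula is satisfiable.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that the approximation factor $R$ is an integer and that $\eta<1$. Put
\[
H=k^2m,\qquad K=k^2m^2,\qquad T=4Kk^2H,\qquad \eps=\frac1{2R(4m+4)^k}.
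\]
Each letter has an integer score $x$ and an integer penalty $d$. Measurement $a$ has the following letters:
\[
\begin{array}{lll}
\text{two end letters,} & x=\pm T, & d=0;\\
\text{an ordinary letter for each }j\in S_a, & x=K(H+j), & d=j^2;\\
\text{a closing letter for each }j\in S_a, & x=-K(k-1)(H+j), & d=-(k-1)j^2-1.
\end{array}
\]
Let $P_a$ be proportional to $\eps^{T+d-x}$ and $Q_a$ proportional to $\eps^{T+d+x}$. In each distribution one end letter has exponent $0$, and all other letters have exponent at least $1$. Both normalizing constants therefore lie in $[1,2]$. For $|A|=k$ this gives
\[
2^{-k}\Sigma(A)\le 2\eps^{-kT}L(A)\le\Sigma(A),\qquad
\Sigma(A)=\sum_{\text{outcomes}}\eps^{\sum d+|\sum x|}.
\]

We determine when an outcome has a negative exponent in $\Sigma(A)$. All scores are multiples of $K$ and $\sum d\ge-K$, so such an outcome has $\sum x=0$. The ordinary and closing scores have total absolute value less than $T$, so they sum to zero by themselves. Suppose that there are $u$ ordinary and $u'$ closing letters. Since $k(k-1)m<H$, we must have $u=(k-1)u'$. A negative exponent requires $u'\ge1$, and $u+u'\le k$, so $u'=1$ and $u=k-1$.

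Let the ordinary letters have indices $j_1,\dots,j_{k-1}$ and the closing letter have index $j$. Then $\sum_i j_i=(k-1)j$, and the exponent equals
\[
\sum_i j_i^2-(k-1)j^2-1=\sum_i(j_i-j)^2-1.
\]
It is negative exactly when all the indices agree. (This use of squares to force equality goes back to Behrend~\cite{Beh}.)

Thus $\Sigma(A)\ge1/\eps$ if the sets $S_a$, $a\in A$, share an element, and $\Sigma(A)\le(2m+2)^k$ otherwise. Every $k$-set of the first kind has at least $2R$ times the error of every $k$-set of the second kind. So an $R$-approximate set has empty intersection whenever some $k$-set does. Each table has $\poly(m,k,\log R)$ bits and can be computed in that time. Both claims follow.
\end{proof}

\section{Reformulating the Bayes Error}\label{sec:fourier}

For a measurement $(P,Q)$ and a letter $x$ with $P(x)Q(x)>0$, put
\[
v(x)=\sqrt{P(x)Q(x)},\qquad l(x)=\frac12\log\frac{P(x)}{Q(x)}.
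\]
These are the variables used in~\cite{CEFMY}. They satisfy
\begin{equation}\label{eq:kernel}
\min\{P(x),Q(x)\}=v(x)e^{-|l(x)|}.
\end{equation}
The measure that Bochner's theorem assigns to this kernel is the Cauchy distribution:
\begin{equation}\label{eq:cauchy}
e^{-|l|}=\int_{\mathbb R}e^{itl}\,d\nu(t),\qquad d\nu(t)=\frac{dt}{\pi(1+t^2)}.
\end{equation}
Define the \emph{transform} of the measurement by
\[
\phi(t)=\sum_{x:\,P(x)Q(x)>0}v(x)e^{itl(x)}.
\]
By Cauchy--Schwarz, $\sum_xv(x)\le1$, and so $|\phi|\le1$.

\begin{lemma}\label{lem:fourier}
For every model and every $A$,
\[
2L(A)=\int\prod_{a\in A}\phi_a\,d\nu.
\]
The commutator measurement of $(P,Q)$ has transform $|\phi|^2$. A symmetric measurement has a real transform.
\end{lemma}

\begin{proof}
Under products $v$ multiplies and $l$ adds, so transforms multiply. Apply \eqref{eq:kernel} and \eqref{eq:cauchy} to $(P_A,Q_A)$ and exchange the absolutely convergent sum with the integral. Exchanging $P$ and $Q$ conjugates $\phi$, while renaming letters leaves it unchanged. This gives the last two statements.
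\end{proof}

\section{Orderings of Subsets}\label{sec:subsets}

\subsection{An Obstruction for Equal Priors}

Let $m=2r$. Consider $m$ independent signs that have mean $\tau\in[0,1]$ when $C=1$ and mean $-\tau$ when $C=0$. The optimal rule is the majority vote with ties broken at random. Write its error as $(1-M(\tau))/2$. This is also the error of the majority of $2r-1$ signs, and differentiating the binomial tail gives
\begin{equation}\label{eq:majority}
M(\tau)=\gamma_m\int_0^\tau(1-u^2)^{r-1}\,du,\qquad M(1)=1.
\end{equation}

\begin{lemma}\label{lem:commutator}
If $d_{TV}(P,Q)\ge\tau$, then $\int|\phi|^{2r}\,d\nu\le1-M(\tau)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fourier}, the integral is twice the error of $r$ repetitions of the commutator measurement. It is therefore enough to garble the commutator measurement into the average of two of the signs above.

First garble $(P,Q)$ into a bit whose means $\alpha,\beta$ under the two classes satisfy $\alpha-\beta=\tau$. To do so, take the indicator of $\{P>Q\}$ and reset it to $0$ with a suitable probability. Apply this map independently to both coordinates of the commutator measurement, and let $D\in\{-1,0,1\}$ be the difference of the two bits. Then $D$ has mean $\pm\tau$ according to the class. Under both classes,
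\[
\Pr[D=0]=\alpha\beta+(1-\alpha)(1-\beta)=\frac{1-\tau^2+(\alpha+\beta-1)^2}{2}\ge\frac{1-\tau^2}2.
\]
Replace the value $0$ by a uniform sign, with the probability that makes $\Pr[D=0]=(1-\tau^2)/2$. This preserves the mean. A law on $\{-1,0,1\}$ is determined by its mean and its mass at $0$, so $D$ now has the required law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Suppose that $s\le\gamma_m$ and that the hypothesis of the implication holds. Choose $\tau$ with $d_{TV}(P_b,Q_b)\le\tau\le d_{TV}(P_a,Q_a)$ for all $a\in A$ and $b\in B$. Lemma~\ref{lem:fourier}, H\"older's inequality and Lemma~\ref{lem:commutator} give
\[
2L(A)\le\prod_{a\in A}\left(\int|\phi_a|^{m}\,d\nu\right)^{1/m}\le1-M(\tau).
\]
A minimum of two products of nonnegative numbers is at least the product of the termwise minima. Hence
\[
2L(B)\ge\prod_{b\in B}2L(\{b\})\ge(1-\tau)^s.
\]

It remains to show that $M(\tau)\ge1-(1-\tau)^s$. The two sides agree at $0$ and at $1$. By \eqref{eq:majority}, the ratio of their derivatives at $u\in[0,1)$ is
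\[
\frac{\gamma_m}{s}(1+u)^{r-1}(1-u)^{r-s}.
\]
Since $s\le\gamma_m\le r$, this ratio is log-concave and is at least $1$ at $u=0$. The set where it is at least $1$ is thus an initial interval. So the difference of the two sides is first nondecreasing and then nonincreasing. It is therefore nonnegative.

Conversely, suppose that $s>\gamma_m$. Let the measurements in $A$ be signs with mean $\pm\tau$. Let those in $B$ reveal the class with probability $\tau$ and otherwise return a blank. Each has error $(1-\tau)/2$. But $2L(A)=1-\gamma_m\tau+O(\tau^2)$ and $2L(B)=1-s\tau+O(\tau^2)$, so $L(A)>L(B)$ for small $\tau>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p=1/2$]
List $\emptyset,\{9\},\{10\}$ first, then the nonempty subsets of $[8]$ by size, and then all remaining sets by size. This ordering is monotone. In a realization, each of the measurements $1,\dots,8$ would be better than each of $9$ and $10$, and yet $L([8])>L(\{9,10\})$. This contradicts Theorem~\ref{thm:obstruction}, since $\gamma_8=35/16\ge2$.
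\end{proof}

\begin{remark}
The argument does not use countability. With densities in place of probabilities, it applies to measurements with values in any measurable spaces.
\end{remark}

\subsection{Subsets of Equal Cost}

The proof of Theorem~\ref{thm:ratios} is in Appendix~\ref{app:ratios}. It scales up the log-likelihood ratios, so that the kernel in \eqref{eq:kernel} retains only the outcomes whose scores sum to zero. Lemma~\ref{lem:blocks} gives each set $A$ one such outcome with a freely adjustable weight. The other such outcomes involve only the weights of proper subsets of $A$. The resulting system of equations is triangular, and a fixed-point argument turns its limiting solution into an exact one.

\begin{remark}\label{rmk:three}
Theorem~\ref{thm:ratios} realizes every monotone ordering for $n\le3$. For $n\le 2$, every such ordering is sorted by size. For $n=3$, number the singletons in the order in which they appear. Either the ordering is sorted by size, or $\{1,2\}$ precedes $\{3\}$ and it is sorted by the costs $(1,1,3)$.
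\end{remark}

\subsection{Unequal Priors}

With unequal priors, evidence below a fixed threshold does not change the decision. We use rare letters that cross the threshold most cheaply when they form a block.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p\ne1/2$]
By symmetry assume that $p<1/2$, and put $h=\log((1-p)/p)>0$. Measurement $a$ has a blank letter, of score $0$, and one letter for each set $B\ni a$. Give that letter the provisional score $h(1/|B|+x_{a,B})>0$, with $x_{a,B}$ from Lemma~\ref{lem:blocks}.

The nonblank letters of an outcome form a set of pairs $(a,B)$. If their scores total $h$, then by Lemma~\ref{lem:blocks} they form a union of blocks. Each block totals $h$, so there is exactly one block. There are finitely many outcomes, so for some $\rho>0$ every outcome that is not a single block has a total at distance at least $\rho$ from $h$.

Given the ordering, choose
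\[
\frac{\rho}{2n}>\delta_{A_1}>\delta_{A_2}>\dots>\delta_{A_{2^n-1}}>0,
\]
and define the final scores by
\[
\sigma_{a,B}=h\left(\frac1{|B|}+x_{a,B}\right)+\frac{\delta_B}{|B|}.
\]
The block of $B$ now totals $h+\delta_B$. Every other outcome totals less than $h-\rho/2$ or at least $h+\rho$.

For small $\eps>0$, put
\[
Q_a(B)=\eps^{\sigma_{a,B}},\qquad P_a(B)=e^{\sigma_{a,B}}\eps^{\sigma_{a,B}},
\]
and give the remaining mass to the blank. As $\eps\to0$, the blank has mass $1-o(1)$ under both classes. An outcome $x$ of $A$ with total score $\sigma$ therefore satisfies
\[
pP_A(x)-(1-p)Q_A(x)=p\,\eps^{\sigma}\bigl(e^\sigma-e^h+o(1)\bigr).
\]
For small $\eps$, this is positive exactly when $\sigma>h$. For nonempty $A$, the smallest total above $h$ is
\[
h+\min_{\emptyset\ne B\subseteq A}\delta_B=h+\delta_A,
\]
because the ordering is monotone. Consequently
\[
p-L_p(A)=\sum_x\bigl(pP_A(x)-(1-p)Q_A(x)\bigr)_+=\Theta\bigl(\eps^{h+\delta_A}\bigr).
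\]
Also $L_p(\emptyset)=p$. The exponents strictly decrease along the ordering, so the model realizes it for all sufficiently small $\eps$.
\end{proof}

\section{Repeated Measurements}\label{sec:repeat}

In this section the priors are equal. Call a power series $f(w)=\sum_{j\ge0}f_jw^j$ \emph{admissible} if its coefficients are positive, its radius of convergence exceeds $4$, and $f(1)=1$ and $f(4)=4$. It defines a measurement on the nonnegative integers by
\[
P(j)=f_j,\qquad Q(j)=4^{j-1}f_j.
\]
Write $\tau_k(f)=d_{TV}(P^k,Q^k)$. The error of $k$ repetitions is $(1-\tau_k(f))/2$.

The next lemma is a Wiener--Hopf factorization, as in Spitzer's identity for random walks~\cite{Spi}. We derive it directly from Lemma~\ref{lem:fourier}.

\begin{lemma}\label{lem:generating}
Let $f$ be admissible. For small $z$, let $G=G(z)$ be the solution near $0$ of $G=zf(G)$. Then
\[
\sum_{k\ge1}\frac{\tau_k(f)}{k}z^k=\log\frac{1-G/4}{1-G}.
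\]
\end{lemma}

\begin{proof}
Here $v(j)=2^{j-1}f_j$ and $l(j)=(1-j)\log2$. Hence $\phi(t)=f(w)/w$, where $w=2^{1-it}$ lies on the circle $|w|=2$. By \eqref{eq:cauchy},
\[
\int w^j\,d\nu=2^{j-|j|}=\begin{cases}1,&j\ge0,\\4^j,&j<0.\end{cases}
\]
So, for series that converge absolutely on this circle, integration evaluates a power series in $w$ at $w=1$ and a power series in $1/w$ at $w=4$.

For small $z$, Rouch\'e's theorem shows that $w-zf(w)$ has exactly one zero in $|w|\le3$, namely $G=O(z)$. The function
\[
U(w)=\frac{w-zf(w)}{w-G}
\]
is analytic on this disc. It equals $1+O(z)$ on the boundary, and therefore throughout. With principal logarithms,
\[
\log(1-z\phi)=\log(1-G/w)+\log U(w).
\]
Integrate both sides. By Lemma~\ref{lem:fourier}, $\int\phi^k\,d\nu=1-\tau_k(f)$, so
\[
-\sum_{k\ge1}\frac{1-\tau_k(f)}kz^k=\log(1-G/4)+\log\frac{1-z}{1-G}.
\]
Subtracting $\log(1-z)=-\sum_kz^k/k$ proves the lemma.
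\end{proof}

The series $f^*(w)=4/(5-w)$ is admissible. It describes two geometric distributions, with success probabilities $4/5$ and $1/5$. Near this measurement, the errors at all sample sizes can be adjusted independently.

\begin{proposition}[Proof in Appendix~\ref{app:perturb}]\label{prop:perturb}
There is $\delta>0$ with the following property. For every real sequence with $|\eps_k|\le\delta\,42^{-k}$, some admissible $f$ satisfies
\[
\tau_k(f)=\tau_k(f^*)+\eps_k\qquad\text{for all }k\ge1.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:repeat}]
Represent the $k$-th ranking by numbers $y_{1,k},\dots,y_{n,k}\in[0,1]$, with larger numbers for smaller errors. Obtain $E_a$ from Proposition~\ref{prop:perturb} with $\eps_k=\delta\,42^{-k}y_{a,k}$.
\end{proof}

Theorem~\ref{thm:repeat} fails for finite alphabets (Appendix~\ref{app:alphabet}). It also fails for symmetric measurements. Their ranking can change only rarely along even sample sizes.

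\begin{proposition}\label{prop:symmetric}
Let $E$ and $F$ be symmetric, and put $D(k)=L(E^{2k})-L(F^{2k})$. If $1\le k_1<k_2<\cdots$ and $D(k_i)D(k_{i+1})<0$ for all $i$, then $\sum_i1/k_i<\infty$.
\end{proposition}

\begin{proof}
The transforms are real, so by Lemma~\ref{lem:fourier} the function $D$ extends to
\[
D(z)=\frac12\int\bigl(|\phi_E|^{2z}-|\phi_F|^{2z}\bigr)\,d\nu.
\]
This is a bounded analytic function on $\operatorname{Re}z>0$, real on the real axis and not identically zero. It has a zero $z_i\in(k_i,k_{i+1})$ for each $i$. The Blaschke condition for the half-plane gives $\sum_iz_i/(1+z_i^2)<\infty$, and the claim follows.
\end{proof}

\section{Other Related Works}\label{sec:related}

For dependent measurements, Van Campenhout~\cite{VC} extended the ordering theorem to numerical values of the errors. Theorem~\ref{thm:ratios} is a counterpart under independence, with one scale factor for each cost. Krause and Guestrin~\cite{KG09} proved hardness results for the value of information in graphical models, including na\"ive Bayes models. Greedy guarantees are known for mutual information~\cite{KG05}, for the area under the ROC curve~\cite{CEFMY}, and for criteria based on misclassification penalties~\cite{BGS}. They are consistent with Theorem~\ref{thm:hard}, which concerns multiplicative approximation of the error itself.

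We do not claim Lemma~\ref{lem:fourier} as new. Besides~\cite{CEFMY}, Fourier integrals of this kind appear in the work of Barrett, Abbey and Clarkson~\cite{BAC} on ideal observers. Kontorovich~\cite{Kon26} represents the total variation between products by a functional of a convolution. Applying H\"older's inequality to a product of characteristic functions is a classical device; see, for example, Haagerup~\cite{Haa}. The square-root growth behind Theorem~\ref{thm:obstruction} is known up to constants~\cite{Kon25}, and Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ} characterize the total variation between products up to constants. That weak evidence has no value to a decision maker who is not indifferent is familiar from Radner and Stiglitz~\cite{RS}.

Two measurements with different Chernoff information have a fixed ranking for all large sample sizes~\cite{Che}. Moscarini and Smith~\cite{MS} develop this large-sample ordering for general decision problems. The measurements in Theorem~\ref{thm:repeat} show how little can be said when the exponents tie. Buhler, Graham and Hales~\cite{BGH} found a related irregularity in comparisons of repeated rolls of dice.

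\section{Conclusion}\label{sec:conclusion}

The theorem of Cover and Van Campenhout remains true for conditionally independent measurements exactly when the priors are unequal. With equal priors, a positive definite kernel and the symmetry of the commutator force a comparison between many good measurements and a few bad ones. Errors of subsets of the same size can still have arbitrary ratios, and the ranking of repeated measurements can be an arbitrary function of the sample size.

We have not described the full set of orderings that are realizable with equal priors. In particular, Remark~\ref{rmk:three} and Theorem~\ref{thm:main} place the smallest $n$ with a nonrealizable ordering between $4$ and $10$, and its exact value remains open.

\appendix

\section{Proof of Theorem~\ref{thm:ratios}}\label{app:ratios}

\paragraph{The model.}
Let $t=(t_B)$ be a vector of positive numbers indexed by the nonempty subsets of $[n]$. Measurement $a$ has the letters $+$ and $-$, and one letter for each $B\ni a$. With $x_{a,B}$ from Lemma~\ref{lem:blocks}, put
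\[
P_a(B)=t_B^{1/|B|}\eps^{c_a-x_{a,B}},\qquad
Q_a(B)=t_B^{1/|B|}\eps^{c_a+x_{a,B}},\qquad
P_a(-)=Q_a(+)=\eps^{2c_a}.
\]
Give the remaining masses to $P_a(+)$ and $Q_a(-)$. All exponents are positive, so these two masses tend to $1$ as $\eps\to0$. This limit, and those below, are uniform for $t$ in a compact set of positive vectors.

\paragraph{The limit of the errors.}
For the letter $B$ we have
\[
\eps^{-c_a}v=t_B^{1/|B|},\qquad l=x_{a,B}\log(1/\eps).
\]
For the letters $\pm$ we have
\[
\eps^{-c_a}v=1+o(1),\qquad l=\pm c_a\log(1/\eps)+o(1).
\]
Call $x_{a,B}$ and $\pm c_a$ the scores of these letters. By \eqref{eq:kernel}, an outcome contributes to the limit of $2\eps^{-c(A)}L(A)$ only if its scores sum to zero. The costs are integers, so by Lemma~\ref{lem:blocks} the set letters of such an outcome form complete blocks. These blocks belong to disjoint sets $B_1,\dots,B_j\subseteq A$, where $j\ge0$, and the outcome contributes $t_{B_1}\cdots t_{B_j}$. Exactly one outcome is the block of $A$, and its scores do sum to zero. Hence
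\begin{equation}\label{eq:limit}
2\eps^{-c(A)}L(A)\longrightarrow t_A+W_A(t),
\end{equation}
where $W_A$ is a fixed finite sum of products $t_{B_1}\cdots t_{B_j}$ over disjoint nonempty proper subsets of $A$.

\paragraph{Solving the limiting equations.}
Let $Y=[1/2,R+1]^{2^n-1}$ and let $N\ge1$. For $y\in Y$, define $t(y)$ recursively in order of size by
\[
t_A+W_A(t)=N^{c(A)^2}y_A.
\]
Then $t(y)$ is a polynomial function of $y$. Every product in $W_A$ has $\sum_ic(B_i)^2\le c(A)^2-1$. Induction on $|A|$ therefore gives
\[
t_A(y)=N^{c(A)^2}\bigl(y_A+O(1/N)\bigr),
\]
uniformly on $Y$. Fix $N$ so large that $t(y)$ is positive on $Y$.

\paragraph{Making the solution exact.}
Put $\lambda_j=\frac12\eps^jN^{j^2}$. Let $\Phi_\eps(y)$ be the vector with entries $L(A)/\lambda_{c(A)}$ in the model with parameters $t(y)$ and $\eps$. For small $\eps$, this map is defined and continuous on $Y$. By \eqref{eq:limit}, it converges uniformly to the identity. Fix $\eps$ so small that $\|\Phi_\eps(y')-y'\|_\infty\le1/2$ on $Y$ and $R\lambda_{j+1}<\lambda_j$ for $0\le j<c([n])$.

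For any $y\in[1,R]^{2^n-1}$, the continuous map $y'\mapsto y+y'-\Phi_\eps(y')$ sends $Y$ into itself. By Brouwer's theorem it has a fixed point $y'$. Then $\Phi_\eps(y')=y$, which is the required identity.

Finally, consider an ordering along which the cost is nondecreasing. Choose the $y_A$ strictly decreasing along it. Sets of equal cost are then correctly ordered by the $y_A$, and sets of different costs are correctly ordered because $R\lambda_{j+1}<\lambda_j$. This includes the empty set, since $L(\emptyset)=\lambda_0$. \qed

\section{Proof of Proposition~\ref{prop:perturb}}\label{app:perturb}

All implied constants in this proof are absolute, and $\delta$ is sufficiently small.

\paragraph{A change of variable.}
Put
\[
g(w)=\frac{w}{f^*(w)}=\frac{w(5-w)}4,\qquad
\theta(z)=\sum_{k\ge1}\frac{\eps_k}{k}z^k,\qquad
J(w)=e^{\theta(g(w))}.
\]
On $|w|\le7$ we have $|g(w)|\le21$. So $J$ is analytic in a neighborhood of this disc, and $J=1+O(\delta)$ on it. Define
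\[
\Psi(w)=\frac{(4-w)J(w)-4(1-w)}{(4-w)J(w)-(1-w)}.
\]
The numerator is $3w+O(\delta)$ and the denominator is $3+O(\delta)$. Thus $\Psi$ is analytic and $\Psi(w)=w+O(\delta)$ on $|w|\le7$. Direct substitution gives
\begin{equation}\label{eq:psi}
\frac{1-\Psi(w)/4}{1-\Psi(w)}=\frac{1-w/4}{1-w}\,J(w).
\end{equation}
The map $\Psi$ fixes $1$ and $4$, whatever the value of $J$. It also fixes $0$ and $5$, because $g=0$ and hence $J=1$ at these points.

By Rouch\'e's theorem, every point of the disc $|w|<6.5$ has exactly one preimage under $\Psi$ in $|w|<7$, counted with multiplicity. This defines an injective analytic inverse $\chi$ on $|w|<6.5$. It satisfies $\chi(w)=w+O(\delta)$ and fixes $0,1,4,5$. It is real on the real axis, because $\Psi$ commutes with conjugation.

\paragraph{The new measurement.}
Define
\[
f(w)=\frac{w}{g(\chi(w))}=\frac4{5-w}\,u(w),\qquad
u(w)=\frac{w}{\chi(w)}\cdot\frac{5-w}{5-\chi(w)}.
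\]
The only zeros of $\chi$ and of $5-\chi$ are simple zeros at $0$ and at $5$, respectively. So $u$ is analytic on $|w|<6.5$, and $f$ is analytic on $|w|<5$. On $|w|=6$ we have $u=1+O(\delta)$. Cauchy's estimates show that the Taylor coefficients of $u$, which are real, satisfy $u_0=1+O(\delta)$ and $u_i=O(\delta6^{-i})$ for $i\ge1$. Therefore
\[
f_j=4\cdot5^{-j-1}\sum_{i=0}^ju_i5^i=4\cdot5^{-j-1}\bigl(1+O(\delta)\bigr)>0,
\]
uniformly in $j$. Since $g(1)=g(4)=1$, we also have $f(1)=1$ and $f(4)=4$. Hence $f$ is admissible.

\paragraph{Its errors.}
For small $z$, let $G^*$ be the solution near $0$ of $G^*=zf^*(G^*)$. Equivalently, $g(G^*)=z$. Put $G=\Psi(G^*)$. Then $G$ is near $0$, and
\[
\frac{G}{f(G)}=g(\chi(G))=g(G^*)=z.
\]
So $G$ is the solution that Lemma~\ref{lem:generating} associates with $f$. By that lemma and \eqref{eq:psi},
\[
\sum_{k\ge1}\frac{\tau_k(f)}kz^k
=\log\frac{1-G^*/4}{1-G^*}+\theta(z)
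=\sum_{k\ge1}\frac{\tau_k(f^*)+\eps_k}{k}z^k.
\]
Comparing coefficients completes the proof. \qed

\section{Lower Bounds on the Alphabet Size}\label{app:alphabet}

We use a standard consequence of Warren's theorem~\cite{War}. There is an absolute constant $C_0$ such that any $s$ real polynomials of degree at most $D$ in $d$ variables take at most $(C_0Ds)^d$ sign patterns in $\{-,0,+\}^s$.

\paragraph{Subsets.}
Fix the prior, and consider models with alphabets of size $q\ge2$. A model has $2qn$ parameters. The signs of the $(q+1)^n$ polynomials $pP_A(x)-(1-p)Q_A(x)$, each of degree at most $n$, determine a polynomial formula for every $L_p(A)$. Given these formulas, the ordering is determined by the signs of at most $4^n$ differences. Applying Warren's bound twice, at most $2^{O(qn^2\log q)}$ orderings are realizable. On the other hand, the number of orderings sorted by size is at least
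\[
\binom n{\lfloor n/2\rfloor}!\ \ge\ 2^{2^n/(n+1)-1}.
\]
Realizing all of them therefore requires $q\ge2^n/\poly(n)$.

\paragraph{Repetitions.}
Consider two measurements with alphabets of size $q$, and sample sizes up to $K\ge2$. The probability of an outcome depends only on its letter counts. So the optimal decisions are determined by at most $2(K+1)^q$ polynomials of degree at most $K$ in $4q$ variables. The rankings are then determined by $K$ further polynomials. At most $K^{O(q^2)}$ of the $2^K$ sequences of strict rankings can occur. Let $K\to\infty$ and take a countable union over $q$. It follows that a sequence of winners chosen by independent fair coins is almost surely not realizable on finite alphabets.

\end{document}
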